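# INFERENCE IN DYNAMIC PANELS WITH TAME HETEROGENEITY AND BIAS OF UNKNOWN ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap and jackknife inference from $n\times m$ panel data relies on the incidental-parameter bias being proportional to $1/m$. This can fail when some units are very persistent. We give a Gaussian regression in which the coverage of the moving block bootstrap tends to zero for this reason. We then show that the bias keeps a different structure. Let randomly sampled units have bounded data generated by stationary hidden Markov chains that depend subanalytically on a finite-dimensional type. Let the density of the type be *tame*, that is, built from subanalytic functions, their powers, and their logarithms. Consider the population average of a bounded, subanalytic, almost surely continuous function of unit-specific moments. The bias of a smoothed moving-block estimator of this average expands to all orders in powers and logarithms of the block length. The exponents are unknown, but a jackknife with data-dependent weights removes the expansion. For each fixed data generating process and any polynomial growth of $n$ in $m$, the corrected estimator is first-order equivalent to one that observes the true moments of every unit. No uniform mixing or overlap condition is used. Under further Lipschitz and moment conditions, common parameters are estimated at the rate $\sqrt{nm}$. A parallel result and a lower bound are given for linear regression.

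## 1 Introduction

In a panel of $n$ units and $m$ periods, each fixed effect is estimated from $m$ observations. The resulting error biases the estimator of the parameter of interest. In regular problems the bias is proportional to $1/m$, and it can be estimated from a formula (Hahn and Kuersteiner 2011), removed by a jackknife (Dhaene and Jochmans 2015), or reproduced by a bootstrap (Gonçalves and Kaffo 2015, Higgins and Jochmans 2024).

Higgins and Jochmans (2025) ask whether this can be done without specifying how the regressors respond to past outcomes. They show that, in the linear model, the moving block bootstrap reproduces the bias when $n/m$ converges to a constant. The user needs no expression for the bias. Its order, however, is built into the method, and that order comes from an assumption that all units mix at a common rate. In nonlinear models one usually also assumes that every fixed effect is uniformly well identified and that the estimator is smooth. These conditions exclude populations in which some firms almost never adjust, or some workers almost never change status. A small share of such units can determine the bias, whose order then depends on the unknown distribution of the heterogeneity.

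This paper shows that standard inference is possible in a broad class of such problems. We first establish that the difficulty is real. In a Gaussian design where each unit's regressor is a stable autoregression, the moving block bootstrap interval has limiting coverage zero for every block length that is $o(m)$.

Our central result describes the bias when the regularity conditions are dropped. It applies when bounded data follow, for example, a hidden Markov chain with an unknown finite number of states, whose parameters vary over units according to a tame distribution. The tame class contains the beta, Dirichlet, Pareto and truncated normal families, and allows jumps and poles at unknown locations. The chains may be arbitrarily close to reducible, and the estimand may involve ratios with vanishing denominators, maxima, or indicators. We show that the bias of a suitable block estimator with mean block length $h$ has a complete expansion in terms $h^{-\kappa}(\log h)^l$. We then remove this expansion without estimating its exponents, by choosing the jackknife weights that make the corrected estimate least sensitive to the block length.

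For any polynomial growth of $n$, this gives correctly centered normal inference on average effects at the rate $\sqrt n$. Under Lipschitz and moment conditions it gives the rate $\sqrt{nm}$ for common parameters. An example is the logit model with discrete predetermined regressors and unbounded effects. In the linear model we replace mixing by moment conditions and an expansion of the average autocovariances. The rate we obtain there cannot be improved by more than a logarithmic factor. All our positive results are for a fixed data generating process and independent units.

The closest earlier results need either the orders of the bias or a likelihood. The higher-order jackknife of Dhaene and Jochmans (2015) uses integer powers of $1/m$. The model-agnostic jackknife of Higgins (2026) takes as known how each bias term scales across subsamples. Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) treat a nonsmooth estimator, quantile regression, whose leading bias is again of order $1/m$. Bonhomme, Jochmans and Weidner (2026) remove bias to any fixed order, given a conditional likelihood and preliminary estimates of the effects that converge at a given rate. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias for average effects, with a known likelihood and no feedback to the covariates. We use neither a likelihood nor the orders. In exchange we restrict the distribution of the heterogeneity.

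Two tools come from elsewhere. One is the theorem that tame functions are closed under integration, due to Cluckers, Comte, Rolin and Servi (2024), following Comte, Lion and Rolin (2000) and Cluckers and Miller (2011). It descends from the use of resolution of singularities in the study of integrals (Atiyah 1970), which Watanabe (2009) applied to marginal likelihoods. The other is extrapolation with unknown exponents, which goes back to Shanks (1955) and was related to the jackknife by Gray, Watkins and Adams (1972). Our error bound for it adapts an argument of Juditsky and Nemirovski (2009). Controlling the size of the weights follows Scieur, d'Aspremont and Bach (2020), and the criterion resembles the minimum-volatility rule of Politis, Romano and Wolf (1999).

Section 2 gives the counterexample and Section 3 the expansion. Section 4 introduces the correction and states the results on inference. Section 5 works through examples and Section 6 concludes. Proofs are collected in the Appendix.

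## 2 Linear regression without uniform mixing

Consider the model
$$
y_{it}=\alpha_i+x_{it}'\beta+\varepsilon_{it},\qquad x_{it}=\mu_i+z_{it},\qquad \mathbb E(z_{it}\varepsilon_{it})=0,
$$
with $\alpha_i$ and $\mu_i$ unrestricted. The error may be correlated with both leads and lags of the regressors. Units are drawn at random from a population, so expectations average over any heterogeneity in their dynamics.

**Assumption 1.**

*(i) The processes $\{(z_{it},\varepsilon_{it})\}_t$ are independent and identically distributed across $i$. They are stationary with mean zero and finite fourth moments, and $\varSigma:=\mathbb E(z_{it}z_{it}')$ is positive definite.*

*(ii) The fourth moments of $m^{-1/2}\sum_{t\le m}z_{it}\varepsilon_{it}$ are bounded in $m$, and its variance converges to a positive-definite matrix $\varOmega$.*

*(iii) For some $\eta>0$, $\ \sum_{t_1,\dots,t_4\le m}\|\mathbb E(z_{it_1}z_{it_2}'\varepsilon_{it_3}\varepsilon_{it_4})\|=O(m^{3-\eta})$.*

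By Parts (i) and (ii), least squares with known $\alpha_i$ and $\mu_i$ is asymptotically normal at the rate $\sqrt{nm}$, with variance $\varUpsilon:=\varSigma^{-1}\varOmega\varSigma^{-1}$. Part (iii) holds with $\eta=1$ under the uniform mixing conditions of Higgins and Jochmans (2025). It does not require summable autocovariances.

Now take $\varepsilon_{it}$ to be independent standard normal, and let $x_{it}$ be the stationary solution to
$$
x_{it}=\rho_i x_{it-1}+(1-\rho_i^2)^{1/2}\varepsilon_{it-1}. \tag{2.1}
$$
The $\rho_i$ are drawn independently of the errors from the density on $(0,1)$ that is proportional to $(1-\rho)^{\kappa-3/2}$, where $1/2<\kappa<1$. Each unit is Gaussian and geometrically mixing, but the mixing rate is not uniform. That random coefficients produce slowly decaying covariances is known from Robinson (1978) and Granger (1980).

Let $\hat\beta$ be the within-group estimator. Let $\hat\beta^*$ be the same estimator computed from $p$ randomly drawn blocks of $q$ consecutive cross-sections, with $m=pq$.

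**Theorem 1.** *The design in (2.1) satisfies Assumption 1. If $m\to\infty$, $n/m^{2\kappa-1}\to\infty$ and $q=o(m)$, then, for some $c>0$,*
$$
m^{\kappa}(\hat\beta-\beta)\overset{P}{\to}-c,\qquad m^{\kappa}(\hat\beta^*-\hat\beta)\overset{P}{\to}0 .
$$
*The coverage of the two-sided reverse-percentile interval therefore tends to zero. The error of the half-panel jackknife, multiplied by $m^\kappa$, converges in probability to $-(2-2^\kappa)c\neq0$.*

The rate condition holds when $n$ and $m$ are proportional. The bootstrap then reproduces a vanishing fraction of the bias, and the jackknife removes a fraction that depends on $\kappa$.

## 3 Tame heterogeneity

Say that a function $B$ has an *expansion of order $K>0$* if, as $h\to\infty$,
$$
B(h)=\sum_{(\kappa,l)\in I}c_{\kappa,l}\,h^{-\kappa}(\log h)^l+O(h^{-K}) \tag{3.1}
$$
for a finite set $I$ of real $\kappa$ and integers $l\geq0$. The expansion is *complete* if there is one of every order. If $B$ satisfies (3.1) and tends to zero, its dominant term must tend to zero. In that case only positive $\kappa$ occur, and $B(h)=O(h^{-\eta})$ for some $\eta>0$.

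Throughout, *subanalytic* means globally subanalytic (van den Dries 1986). This class contains all semialgebraic functions and all restrictions of analytic functions to compact boxes. It is closed under arithmetic, composition, definition by cases, differentiation, optimization, and the solution of equations. A complex function is subanalytic if its real and imaginary parts are.

We call a function *tame* if it is a finite sum of finite products of subanalytic functions, real powers of positive subanalytic functions, and logarithms of positive subanalytic functions. These are the real power-constructible functions of Cluckers, Comte, Rolin and Servi (2024). We use two facts.

**Fact A** (Cluckers, Comte, Rolin and Servi 2024, Theorem 2.4). *If $F(x,y)$ is tame, there is a tame function of $x$ that equals $\int F(x,y)\,dy$ at every $x$ where $F(x,\cdot)$ is integrable.*

**Fact B.** *A tame function on a half-line $(h_0,\infty)$ has a complete expansion.*

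Fact B follows from the Puiseux expansion (van den Dries 1986). For large $h$, a subanalytic function is either zero or equal to $ch^{\kappa}(1+U(h^{-1/N}))$, with $N$ a positive integer, $U$ analytic, and $U(0)=0$. Powers, logarithms, sums and products can then be expanded term by term.

We now describe the nonlinear setting. For each unit we observe vectors $w_{it}\in[-1,1]^d$, which may include lags, products, and indicators of the underlying variables. Each unit has an unobserved type $\vartheta_i$. Define
$$
\varphi_q(\xi,\vartheta):=\mathbb E\Big(\exp\Big(\mathrm i\,\xi'\sum_{t=1}^q w_{it}\Big)\,\Big|\,\vartheta_i=\vartheta\Big),
\qquad
\varPsi(\zeta,\xi,\vartheta):=\sum_{q\ge1}\zeta^q\varphi_q(\xi,\vartheta).
$$

**Assumption 2.**

*(i) Units are independent and identically distributed. The type has a tame density $\nu$ on a subanalytic subset $\varTheta$ of a Euclidean space.*

*(ii) Given the type, $\{w_{it}\}_t$ is stationary and ergodic with mean $\mu_i=\mu(\vartheta_i)$, where $\mu$ is subanalytic.*

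*(iii) For some $\delta>0$, $\varPsi$ is subanalytic on $\{|\zeta|<1\}\times\{\|\xi\|\le\delta\}\times\varTheta$.*

The leading case is a hidden Markov chain. Let $w_{it}$ be a function of the state of a stationary irreducible chain on a finite set, whose transition matrix $P(\vartheta)$ is subanalytic. Its stationary distribution $\varsigma(\vartheta)$ is then subanalytic, and
$$
\varPsi(\zeta,\xi,\vartheta)=\varsigma(\vartheta)'\big(I-\zeta P(\vartheta)D(\xi)\big)^{-1}\mathbf 1-1,
$$
where $D(\xi)$ is diagonal and holds the value of $e^{\mathrm i\xi'w}$ in each state. So Parts (ii) and (iii) hold, however slowly the chain mixes. The same formula covers random emissions with subanalytic characteristic functions. Neither the number of states nor the dimension of the type has to be known.

General state spaces are covered if $\varTheta$ is compact, each chain is uniformly ergodic, and the transition operator is analytic in $\vartheta$ on a neighborhood of $\varTheta$. Perturbation theory for the leading eigenvalue $\lambda(\xi,\vartheta)$ (Hennion and Hervé 2001) then writes $\varPsi$ as $A_1/(1-\zeta\lambda)+A_2$. Here $A_1$, $A_2$ and $\lambda$ are analytic on a neighborhood of the closure of the domain in Part (iii).

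Let $\bar w_{iq}:=q^{-1}\sum_{t\le q}w_{it}$. For an independent $Z\sim N(0,I_d)$ and $h>1$, put
$$
v_{iq}:=\bar w_{iq}+Z/\sqrt q,\qquad \omega_h(q):=h^{-1}(1-1/h)^{q-1}.
$$
The $\omega_h(q)$ are the probabilities of a geometric block length with mean $h$, as in the stationary bootstrap of Politis and Romano (1994).

**Theorem 2.** *Let Assumption 2 hold. Let $G(s,\vartheta)$ be subanalytic with $|G(s,\vartheta)|\le C(1+\|s\|^2)$, and let $l\in\{0,1\}$. Then*
$$
h\mapsto\sum_{q\ge1}\omega_h(q)\,q^l\,\mathbb E\big(G(v_{iq},\vartheta_i)\big)
$$
*has a complete expansion.*

With $G(s,\vartheta)=g(s)-g(\mu(\vartheta))$ and $l=0$, this is the bias from using $g(v_{iq})$ in place of $g(\mu_i)$. The idea of the proof is that block length enters a Markov model as an exponent. Summing over geometric lengths turns matrix powers into a matrix inverse, and the Gaussian term permits Fourier inversion even for discrete data. Up to an analytic remainder, the bias becomes an integral of fixed dimension with a tame integrand, in which $h$ is an ordinary parameter.

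## 4 Adaptive block jackknife

### 4.1 The correction

Let $r:=\lceil\log\log m\rceil$ and $R:=\log m$. Suppose we have estimators $\hat\theta_0,\dots,\hat\theta_{2r}$ computed with block lengths $h_j:=2^{-j}h_0$. For weights $a=(a_0,\dots,a_r)$, let
$$
T_k(a):=\sum_{j=0}^r a_j\hat\theta_{j+k},\qquad 0\le k\le r .
$$
Each $T_k(a)$ is the same generalized jackknife, started from a different block length. Choose
$$
\hat a\in\arg\min\Big\{\max_kT_k(a)-\min_kT_k(a)\;:\;\sum_ja_j=1,\ \sum_j|a_j|\le R\Big\},
\qquad \tilde\theta:=T_0(\hat a). \tag{4.1}
$$
This is a linear program, and any measurable solution may be used. Vectors are corrected one coordinate at a time.

### 4.2 Nonlinear models

Let $g$ be a known bounded subanalytic function on $\mathbb R^d$, and let $\theta:=\mathbb E(g(\mu_i))$. Write $g_q(s):=\mathbb E(g(s+Z/\sqrt q))$, which is a nonrandom smoothing of $g$. With $h_0:=m/(\log m)^3$, define
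$$
\hat g_{ij}:=\sum_{q\le m/2}\frac{\omega_{h_j}(q)}{m-q+1}\sum_{t=0}^{m-q}g_q\Big(\frac1q\sum_{\tau=1}^qw_{it+\tau}\Big),
\qquad \hat\theta_j:=\frac1n\sum_{i=1}^n\hat g_{ij}.
$$
Let $\tilde\theta$ be given by (4.1), and let $\hat\sigma^2$ be the sample variance of $\hat g_{10},\dots,\hat g_{n0}$.

The next assumption describes the asymptotic approximation. The procedure does not use the constant $A$.

**Assumption 3.** *$m\to\infty$ and $m^{1/A}\le n\le m^A$ for some $A\ge1$.*

A further condition is needed only for the rate $\sqrt{nm}$. Let $\psi_{it}:=\nabla g(\mu_i)'(w_{it}-\mu_i)$.

**Assumption 4.**

*(i) $g$ is Lipschitz, and is differentiable at $\mu_i$ with probability one.*

*(ii) Conditional on almost every type, $\sqrt q(\bar w_{iq}-\mu_i)$ is bounded in probability.*

*(iii) The fourth moments of $\sqrt q\,(g(\bar w_{iq})-g(\mu_i))$ and of $q^{-1/2}\sum_{t\le q}\psi_{it}$ are bounded in $q$.*

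Part (ii) holds for every finite irreducible chain. Part (iii) can hold without uniform mixing, as the logit example below shows. We can now state the main result on inference.

**Theorem 3.** *Let Assumptions 2 and 3 hold, and let $g$ be bounded and subanalytic.*

*(i) If $g$ is continuous at $\mu_i$ with probability one, then*
$$
\tilde\theta=\frac1n\sum_{i=1}^n g(\mu_i)+o_P(n^{-1/2}).
$$

*(ii) If Assumption 4 holds, then*
$$
\tilde\theta=\frac1n\sum_{i=1}^n g(\mu_i)+\frac1{nm}\sum_{i=1}^n\sum_{t=1}^m\psi_{it}+o_P((nm)^{-1/2}).
$$

*Moreover, $\sqrt n(\tilde\theta-\theta)/\hat\sigma\overset{L}{\to}N(0,1)$ in case (i) if $\operatorname{var}(g(\mu_i))>0$. The same is true in case (ii) if $g(\mu_i)$ is almost surely constant and $\operatorname{var}(m^{-1/2}\sum_t\psi_{it})$ is bounded away from zero.*

Theorem 2 is used twice in the proof. It gives the form of the bias. It also shows that mean squared errors which tend to zero do so at a polynomial rate. This is why Part (i) needs nothing beyond continuity.

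Common parameters are handled through estimating equations. Let $g(s,\beta)$ have the dimension of $\beta$, and let $\tilde\theta(\beta)$ be the corrected estimator based on $g(\cdot,\beta)$. Take a preliminary estimator $\check\beta$. Let $\tilde\beta$ minimize $\|\tilde\theta(\beta)\|$, to within $1/(nm)$, over the ball of radius $(\log m)^{-2}$ around $\check\beta$.

**Corollary 1.** *Let Assumptions 2 and 3 hold. Suppose that:*

*(a) $g(\mu_i,\beta_0)=0$ almost surely, and the entries of $g(\cdot,\beta_0)$ are bounded, subanalytic, and satisfy Assumption 4;*

*(b) $\partial_\beta g(s,\beta)$ exists and is Lipschitz in $\beta$, uniformly in $s$;*

*(c) the entries of $\partial_\beta g(\cdot,\beta_0)$ are bounded, subanalytic, and almost surely continuous at $\mu_i$, and $H:=\mathbb E(\partial_\beta g(\mu_i,\beta_0))$ is invertible;*

*(d) $\check\beta-\beta_0=O_P(m^{-\eta})$ for some $\eta>0$.*

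*Then $\sqrt{nm}(\tilde\beta-\beta_0)=-H^{-1}(nm)^{-1/2}\sum_{i,t}\psi_{it}+o_P(1)$.*

### 4.3 Linear regression

In the model of Section 2 we need neither bounded data nor a Markov structure. Take $h_0:=m$ and assume that $4^r$ divides $m$. This can be arranged by dropping at most $4(\log m)^2$ periods.

Fix an infinitely differentiable, nonnegative and nonzero function $\chi$ that is supported on $[1/4,3/4]$ and symmetric about $1/2$. Split the time periods into consecutive blocks of length $q$. Put
$$
W_{ts}(q):=\chi(|t-s|/q)\Big/\sum_{\tau=1}^{q-1}\chi(\tau/q)
$$
if $t$ and $s$ are in the same block, and $W_{ts}(q):=0$ otherwise. Define
$$
(H_{ij},M_{ij}):=\frac1{2m}\sum_{t,s}W_{ts}(h_j)\,(x_{it}-x_{is})\,\big((x_{it}-x_{is})',\;y_{it}-y_{is}\big),
\qquad
\hat\beta_j:=\Big(\sum_iH_{ij}\Big)^{-1}\sum_iM_{ij}.
$$
With a constant $\chi$, this would be the within-group estimator with one effect per unit and block.

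Let $\tilde\beta$ be the result of applying (4.1) to the $\hat\beta_j$. With $\bar H_j:=n^{-1}\sum_iH_{ij}$ and $S_i:=M_{i0}-H_{i0}\tilde\beta$, let
$$
\hat\varUpsilon:=\bar H_0^{-1}\Big(\frac mn\sum_iS_iS_i'\Big)\bar H_0^{-1}.
$$
The bias is governed by a weighted average of covariances at lags of order $q$,
$$
\varGamma(q)=(\varGamma_z(q),\varGamma_\varepsilon(q)):=\frac1q\sum_{t,s\le q}W_{ts}(q)\,\mathbb E\big(z_{it}\,(z_{is}',\varepsilon_{is})\big).
$$

**Theorem 4.** *Let Assumptions 1 and 3 hold.*

*(i) If $\varGamma$ tends to zero and has an expansion of order $K$, then*
$$
\tilde\beta-\beta=\varSigma^{-1}\frac1{nm}\sum_{i,t}z_{it}\varepsilon_{it}+o_P((nm)^{-1/2})+O_P\big(m^{-K}(\log m)^{2K+1}\big).
$$
*If also $n\,m^{1-2K}(\log m)^{4K+2}\to0$, then $\sqrt{nm}(\tilde\beta-\beta)\overset L\to N(0,\varUpsilon)$ and $\hat\varUpsilon\overset P\to\varUpsilon$.*

*(ii) If $(z_{it},\varepsilon_{it})$ has a spectral density whose real part is tame, then $\varGamma$ tends to zero and has a complete expansion. Both limits in Part (i) then hold with no further condition on $n$.*

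By Fact A, the spectral condition holds when the units follow stationary vector ARMA processes whose coefficients are subanalytic functions of a type with a tame density. The roots may approach the unit circle, as long as Assumption 1 holds. A fractional filter of common order can be added. In particular, $\tilde\beta$ gives valid inference in the design of Theorem 1.

The estimator does not use $K$. The last theorem shows that no estimator does appreciably better, even one that uses it.

**Theorem 5.** *Fix $K>1/2$. There is a $c>0$ with the following property. For every sequence $n=n_m$ and every sequence of estimators $\check\beta$, there is a Gaussian design, not depending on $m$, such that Assumption 1 holds, $\varGamma$ tends to zero and has an expansion of order $K$, and*
$$
\limsup_{m\to\infty}\mathbb P\big(|\check\beta-\beta|>c\,m^{-K}\big)\ge1/2 .
$$

Up to logarithms, then, $n=m^{2K-1}$ is the boundary for $\sqrt{nm}$-inference in this class. Taking $K<1$ shows that Assumption 1 alone is insufficient even when $n$ and $m$ are proportional.

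## 5 Examples

### 5.1 Average effects with near-stayers

Let $d_{it}$ be a binary treatment and $y_{it}\in[0,1]$ an outcome. Suppose that they are generated by a finite hidden chain as in Section 3, with a tame type density. Treatment may respond to past outcomes. Consider
$$
\theta=\mathbb E\big(\mathbb E(y_{it}\mid d_{it}=1,\vartheta_i)-\mathbb E(y_{it}\mid d_{it}=0,\vartheta_i)\big).
$$
For a binary outcome and $d_{it}=y_{it-1}$, this is average state dependence in the fully heterogeneous model of Browning and Carro (2014).

Take $w_{it}=(d_{it},\,d_{it}y_{it},\,(1-d_{it})y_{it})$. Let $g(s)=s_2/s_1-s_3/(1-s_1)$, truncated to $[-1,1]$ and set to zero where undefined. Theorem 3(i) applies as soon as $0<\mathbb P(d_{it}=1\mid\vartheta_i)<1$ almost surely. No bound away from zero or one is needed.

For instance, let treatment be independent over time, with a unit-specific probability whose density is $\kappa u^{\kappa-1}$ on $(0,1)$. A share of order $m^{-\kappa}$ of the units is never treated. Worst-case bounds of the kind in Chernozhukov, Fernández-Val, Hahn and Newey (2013) have width of at least that order, and $\kappa$ may be arbitrarily small. Under tameness, our interval has width of order $n^{-1/2}$ for every $\kappa>0$.

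### 5.2 Distributions of unit-specific parameters

Let $g_0(\mu_i)$ be a unit-specific parameter, such as the effect above or an autocorrelation. Suppose that $g_0$ is subanalytic and almost surely continuous at $\mu_i$. Under Assumptions 2 and 3, Theorem 3(i) applies to $g=\mathbf 1\{g_0\le u\}$ at any $u$ that is not an atom of $g_0(\mu_i)$. The density of $g_0(\mu_i)$ may jump or diverge at $u$. The corrections of Okui and Yanagi (2019) and Jochmans and Weidner (2024) rely on smoothness and permit only a limited power of $m$ for the growth of $n$.

### 5.3 Logit with feedback

Let $\varLambda$ be the logistic distribution function and suppose that
$$
\mathbb P(y_{it}=1\mid x_{it},\,x_{it-1},y_{it-1},\dots;\vartheta_i)=\varLambda(\alpha_i+x_{it}'\beta_0)=:\varLambda_{it},
$$
with $\alpha_i$ a finite function of the type. With feedback, $\beta_0$ need not be identified for fixed $m$ (Bonhomme, Dano and Graham 2023).

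Let $x_{it}$ take finitely many values, each with positive probability for almost every type. Let $w_{it}$ collect the indicators of the values of $(x_{it},y_{it})$, and let $g(s,\beta)$ be the profile score of a unit with cell frequencies $s$. Define $\varLambda_{it}':=\varLambda_{it}(1-\varLambda_{it})$ and
$$
\tilde x_i:=\frac{\mathbb E(\varLambda_{it}'x_{it}\mid\vartheta_i)}{\mathbb E(\varLambda_{it}'\mid\vartheta_i)},
\qquad
\mathcal I:=\mathbb E\big(\varLambda_{it}'(x_{it}-\tilde x_i)(x_{it}-\tilde x_i)'\big).
$$

**Corollary 2.** *Let units be independent and identically distributed, with a tame type density. Let $(x_{it},y_{it})$ be a function of a stationary irreducible finite chain whose transition matrix is subanalytic in the type. If Assumption 3 holds, $\mathcal I$ is positive definite, and $\check\beta$ is the fixed-effect maximum-likelihood estimator, then the estimator of Corollary 1 satisfies*
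$$
\sqrt{nm}(\tilde\beta-\beta_0)\overset L\to N(0,\mathcal I^{-1}).
$$

The regressors may be arbitrarily persistent. The effects may have unbounded support, as they do when $\varLambda(\alpha_i)$ has a beta distribution.

## 6 Concluding remarks

Without uniform regularity across units, incidental-parameter bias need not be of order $1/m$, and the moving block bootstrap can miss it entirely. Under tame heterogeneity the bias of our block estimators still has a complete expansion. This is enough for standard inference at any polynomial growth rate, without knowledge of the feedback process or of the orders in the expansion.

The results are pointwise in the data generating process. The sample size at which they become accurate depends on the unknown expansion, and our choices of $r$, $R$ and $h_0$ are sufficient for the theory but have not been assessed in finite samples. Tameness excludes some familiar specifications, such as untruncated normal effects in the logit model. Time effects, cross-sectional dependence, and nonlinear estimators that are not functions of finitely many sample moments are not covered.

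## Appendix

The constants $C$, $c$ and $\eta$ are positive and may change from line to line. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and $O(m^{-\infty})$ for a term that is $O(m^{-K})$ for every $K$. Note that $4^r\le4(\log m)^2$.

### Proof of Theorem 1

We first verify Assumption 1. We have $\varSigma=1$. The $x_{it}\varepsilon_{it}$ are martingale differences with unit variance and all moments finite, so Part (ii) follows from Burkholder's inequality. Given $\rho_i=\rho$, let $S:=\sum_{0\le\tau<m}\rho^\tau$. Isserlis' formula bounds the conditional version of the sum in Part (iii) by
$$
2m^2S+2m^2(1-\rho^2)S^2\le6m^2S .
$$
As $\mathbb E(\rho_i^\tau)=O(\tau^{1/2-\kappa})$, Part (iii) holds with $\eta=\kappa-1/2$.

Let $\gamma(\tau):=\mathbb E(x_{it+\tau}\varepsilon_{it})$. This is zero for $\tau\le0$. For $\tau\ge1$,
$$
\gamma(\tau)=(\kappa-1/2)\int_0^1(1-\rho)^{\kappa-1}(1+\rho)^{1/2}\rho^{\tau-1}d\rho\sim C\tau^{-\kappa}.
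$$
Let $M$ be the $m\times m$ matrix with entries $\gamma(t-s)$. Its entries are nonnegative and its row and column sums are $O(m^{1-\kappa})$. For the uniform probability vector $u_0$ we have $u_0'Mu_0\sim c\,m^{-\kappa}$, which defines the constant in the theorem.

Let $u$ be a random probability vector on the periods, independent of the data, with $\mathbb E\|u\|^2\le3/m$. The $u$-weighted within-group estimator $\hat\beta(u)$ has error
$$
\hat\beta(u)-\beta=\frac{n^{-1}\sum_i\{\sum_tu_tx_{it}\varepsilon_{it}-(\sum_tu_tx_{it})(\sum_tu_t\varepsilon_{it})\}}{n^{-1}\sum_i\{\sum_tu_tx_{it}^2-(\sum_tu_tx_{it})^2\}} .
$$
Given $u$, the summands in the numerator are independent with mean $-u'Mu$. Their two components have second moments $\|u\|^2$ and at most $3\|u\|^2$.

In the denominator, the first component averages to $1+O_P(n^{-1/2})$. For every $L$, the second has expectation at most $3(2L+1)/m+\mathbb E(\rho_i^L)$, so it averages to $o_P(1)$. Since $(nm)^{-1/2}=o(m^{-\kappa})$,
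$$
\hat\beta(u)-\beta=-(1+o_P(1))\,\big(u'Mu+o_P(m^{-\kappa})\big). \tag{A.1}
$$
Taking $u$ uniform on the full panel, and then on each half, gives the claims for $\hat\beta$ and the jackknife.

For the bootstrap, $u=p^{-1}\sum_{k\le p}e_k$, where the $e_k$ are independent and $e_k$ is the uniform probability vector on the $k$th drawn block. Let $\bar u:=\mathbb E(e_k)$. Its entries are at most $1/(m-q+1)$. For $q\le m/2$ it follows that
$$
\max_t\bar u_t\le2/m,\qquad \sum_t|\bar u_t-1/m|\le4/p,\qquad \mathbb E\|u\|^2\le 1/m+\|\bar u\|^2\le3/m .
$$
Hence (A.1) applies, and $\bar u'M\bar u=u_0'Mu_0+O(m^{-\kappa}/p)$.

Write $u'Mu=p^{-2}\sum_{k,l}J_{kl}$ with $J_{kl}:=e_k'Me_l$. We have $0\le J_{kl}\le Cq^{-\kappa}=Cp^\kappa m^{-\kappa}$, so the terms with $k=l$ contribute $O(p^{\kappa-1}m^{-\kappa})$.

For $k\neq l$, the mean of $J_{kl}$ is $\bar u'M\bar u$, and its conditional mean given either block is at most $Cm^{-\kappa}$. Two such terms are independent if they share no index. Their product has mean $O(m^{-2\kappa})$ if they share one index, and $O(p^\kappa m^{-2\kappa})$ if they share both. The off-diagonal part thus has variance $O(m^{-2\kappa}/p)$.

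As $p\to\infty$, we obtain $u'Mu=u_0'Mu_0+o_P(m^{-\kappa})$. By (A.1), $\hat\beta^*-\hat\beta=o_P(m^{-\kappa})$. By Markov's inequality, every fixed quantile of its conditional distribution is $o_P(m^{-\kappa})$. Both endpoints of the interval therefore equal $\beta-(c+o_P(1))m^{-\kappa}$. ∎

### Proof of Theorem 2

Given $\vartheta_i=\vartheta$, the vector $qv_{iq}$ has the integrable characteristic function $\varphi_q(\xi,\vartheta)e^{-q\|\xi\|^2/2}$. By Fourier inversion, the conditional density of $v_{iq}$ at $s$ is
$$
\Big(\frac q{2\pi}\Big)^d\int e(\xi,s)^q\,\varphi_q(\xi,\vartheta)\,d\xi,\qquad e(\xi,s):=\exp(-\mathrm i\,\xi's-\|\xi\|^2/2).
$$

We truncate both integration variables. Because $\bar w_{iq}\in[-1,1]^d$, the event $v_{iq}\notin[-2,2]^d$ requires $\|Z\|>\sqrt q$. Its contribution to $\mathbb E(G(v_{iq},\vartheta_i))$ is exponentially small in $q$. Because $|\varphi_q|\le1$, the region $\|\xi\|>\delta$ contributes an exponentially small amount to the density, uniformly in $s$ and $\vartheta$.

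With $\mathcal X:=\{\|\xi\|\le\delta\}\times[-2,2]^d\times\varTheta$, we therefore have
$$
q^l\,\mathbb E(G(v_{iq},\vartheta_i))=\frac{q^{d+l}}{(2\pi)^d}\int_{\mathcal X}G(s,\vartheta)\operatorname{Re}\big\{e(\xi,s)^q\varphi_q(\xi,\vartheta)\big\}\,\nu(\vartheta)\,d\xi\,ds\,d\vartheta+b_q,
$$
where $|b_q|\le Ce^{-cq}$.

The power series $\sum_qb_qx^{q-1}$ has radius of convergence greater than one. So $\sum_q\omega_h(q)b_q$ is analytic in $1/h$ near zero, and has a complete expansion.

For the main term, note that $\omega_h(q)=(1-1/h)^q/(h-1)$. Let
$$
\varPsi_{d+l}(\zeta,\xi,\vartheta):=(\zeta\,\partial_\zeta)^{d+l}\varPsi(\zeta,\xi,\vartheta)=\sum_{q\ge1}q^{d+l}\zeta^q\varphi_q(\xi,\vartheta).
$$
For fixed $h>1$, the series converges absolutely and uniformly on $|\zeta|\le1-1/h$. We may therefore sum under the integral, and the weighted sum of the main terms equals
$$
\frac{1}{(2\pi)^d(h-1)}\int_{\mathcal X}G(s,\vartheta)\,\operatorname{Re}\varPsi_{d+l}\big((1-1/h)\,e(\xi,s),\xi,\vartheta\big)\,\nu(\vartheta)\,d\xi\,ds\,d\vartheta. \tag{A.2}
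$$

The function $\varPsi_{d+l}$ is subanalytic by Assumption 2(iii) and closure under differentiation. The function $e$ is analytic and its arguments are restricted to a compact set, so it is subanalytic too. The integrand in (A.2), extended by zero outside $\mathcal X$, is thus a subanalytic function of $(h,\xi,s,\vartheta)$ multiplied by $\nu$. It is tame, and for each $h>1$ it is integrable, since the factor multiplying $\nu$ is bounded.

By Fact A, (A.2) is a tame function of $h$. By Fact B, it has a complete expansion. ∎

### Proof of Theorem 3

We begin with a deterministic bound on the correction in (4.1).

**Lemma A.1.** *Let $B$ tend to zero and have an expansion of order $K$. There is a constant $C$, depending only on $B$, such that whenever $\min\{r,R,h_{2r}\}\ge C$,*
$$
|\tilde\theta-\theta^\circ|\le C\,R\,\Big(\max_{0\le j\le2r}|\hat\theta_j-\theta^\circ-B(h_j)|+h_{2r}^{-K}\Big)
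$$
*for all real numbers $\hat\theta_0,\dots,\hat\theta_{2r}$ and $\theta^\circ$.*

*Proof.* We may take all exponents in (3.1) to be positive. Define weights $a$ by
$$
\sum_ja_jx^j:=\prod_{(\kappa,l)\in I}\Big(\frac{2^\kappa-x}{2^\kappa-1}\Big)^{l+1}.
$$
They sum to one and depend only on $B$. They are feasible in (4.1) once $r$ and $R$ are large enough.

The sequence $j\mapsto h_j^{-\kappa}(\log h_j)^l$ is $2^{\kappa j}$ times a polynomial in $j$ of degree $l$. Applying $2^\kappa$ minus the forward shift lowers this degree by one. So the weights $a$ annihilate every term of the sum in (3.1), and
$$
\Delta:=\max_{k\le r}|T_k(a)-\theta^\circ|\le C\Big(\max_j|\hat\theta_j-\theta^\circ-B(h_j)|+h_{2r}^{-K}\Big).
$$

The range of the $T_k(a)$ is at most $2\Delta$. By optimality, so is the range of the $T_k(\hat a)$. Exchanging the order of summation gives $\sum_ka_kT_k(\hat a)=\sum_j\hat a_jT_j(a)$. As both sets of weights sum to one,
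$$
\tilde\theta-\theta^\circ=\sum_ka_k\big(T_0(\hat a)-T_k(\hat a)\big)+\sum_j\hat a_j\big(T_j(a)-\theta^\circ\big).
$$
The right-hand side is at most $3R\Delta$ in absolute value. ∎

We turn to the theorem. By the ergodic theorem, $v_{iq}\to\mu_i$ in probability as $q\to\infty$. In both cases $g$ is bounded and almost surely continuous at $\mu_i$, so $g(v_{iq})\to g(\mu_i)$ in $L^2$. The $\omega_h$-average of a sequence that tends to zero also tends to zero as $h\to\infty$. Thus
$$
B(h):=\sum_q\omega_h(q)\,\mathbb E\big(g(v_{iq})-g(\mu_i)\big)
$$
tends to zero, and it has a complete expansion by Theorem 2.

The total weight on $q>m/2$ is at most $C\exp(-(\log m)^3/2)$ for every $j$. By stationarity, therefore, $\mathbb E(\hat\theta_j)=\theta+B(h_j)+O(m^{-\infty})$, uniformly in $j$.

In case (i), let $\theta_i^\circ:=g(\mu_i)$ and $\varrho_m:=1$. In case (ii), let $\theta_i^\circ:=g(\mu_i)+m^{-1}\sum_t\psi_{it}$ and $\varrho_m:=m^{-1/2}$. In both cases $\mathbb E(\theta_i^\circ)=\theta$. Put $\theta^\circ:=n^{-1}\sum_i\theta_i^\circ$. Independence across units gives
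$$
\mathbb E\max_j|\hat\theta_j-\theta^\circ-B(h_j)|\le n^{-1/2}\sum_{j=0}^{2r}\|\hat g_{ij}-\theta_i^\circ\|_2+O(m^{-\infty}).
$$
Also, $h_{2r}\ge m/(4(\log m)^5)$. Apply Lemma A.1 with $K>(A+1)/2$. Parts (i) and (ii) then follow once we show that
$$
R\sum_{j=0}^{2r}\|\hat g_{ij}-\theta_i^\circ\|_2=o(\varrho_m). \tag{A.3}
$$

*Case (i).* By Jensen's inequality and stationarity,
$$
\|\hat g_{ij}-\theta_i^\circ\|_2^2\le\sum_q\omega_{h_j}(q)\,\mathbb E\big((g(v_{iq})-g(\mu_i))^2\big)+O(m^{-\infty}).
$$
As a function of $h_j$, the sum tends to zero and has a complete expansion by Theorem 2. It is therefore $O(h_j^{-\eta})$, which gives (A.3).

*Case (ii).* Let
$$
E(s,\vartheta):=g(s)-g(\mu(\vartheta))-\nabla g(\mu(\vartheta))'(s-\mu(\vartheta)),
$$
with the gradient set to zero where it does not exist. Then $E^2$ is subanalytic. Since $g$ is Lipschitz, $E^2$ satisfies the growth bound in Theorem 2.

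By Assumption 4(i) and (ii), $\sqrt q\,E(v_{iq},\vartheta_i)\to0$ in probability. By Assumption 4(iii) and the Lipschitz property, its fourth moment is bounded. Hence $q\,\|E(v_{iq},\vartheta_i)\|_2^2\to0$. Theorem 2 with $l=1$ now shows that
$$
\sum_q\omega_h(q)\,q\,\|E(v_{iq},\vartheta_i)\|_2^2=O(h^{-\eta}).
$$
Since $\sum_q\omega_h(q)/q=(\log h)/(h-1)$, the Cauchy–Schwarz inequality yields, with a smaller $\eta$,
$$
\sum_q\omega_h(q)\,\|E(v_{iq},\vartheta_i)\|_2=O(h^{-1/2-\eta}). \tag{A.4}
$$

Because $Z$ has mean zero, $g_q$ evaluated at a block mean is the sum of three terms. They are $g(\mu_i)$, the block mean of $\psi_{it}$, and a remainder whose $L^2$ norm is at most $\|E(v_{iq},\vartheta_i)\|_2$.

The average of the block means of $\psi_{it}$ over all blocks of length $q$ equals
$$
\frac1q\sum_{\tau=1}^q\frac1{m-q+1}\sum_{t=\tau}^{m-q+\tau}\psi_{it}.
$$
Each inner sum omits two runs of fewer than $q$ periods. By Assumption 4(iii) and stationarity, a sum over any run of $L$ periods has $L^2$ norm at most $C\sqrt L$. For $q\le m/2$, the display therefore differs from $m^{-1}\sum_t\psi_{it}$ by at most $C(\sqrt q/m+q/m^{3/2})\le C\sqrt q/m$ in $L^2$.

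Combining this with (A.4) and $\sum_q\omega_h(q)\sqrt q\le\sqrt h$ gives
$$
\|\hat g_{ij}-\theta_i^\circ\|_2\le C\big(h_j^{-1/2-\eta}+\sqrt{h_j}/m\big)+O(m^{-\infty}).
$$
The sum over $j$ is $O(m^{-1/2}(\log m)^{-3/2})$, which gives (A.3).

*Studentization.* Under the stated conditions, the variables $(\theta_i^\circ-\theta)/\varrho_m$ are independent and identically distributed across $i$. They have mean zero, bounded fourth moments, and variance bounded away from zero. Lyapunov's theorem applies to their mean, and Chebyshev's inequality shows that their sample variance is consistent. By (A.3), replacing $\theta_i^\circ$ by $\hat g_{i0}$ changes this sample variance by $o_P(1)$. ∎

### Proof of Corollary 1

The derivative of $\hat\theta_j(\beta)$ at $\beta_0$ is the block estimator based on $\partial_\beta g(\cdot,\beta_0)$. By the proof of Theorem 3(i) and Assumption 3, it equals $H+O_P(m^{-\eta})$, uniformly in $j$. Condition (b) then gives
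$$
\hat\theta_j(\beta)=\hat\theta_j(\beta_0)+H(\beta-\beta_0)+O_P((\log m)^{-2})\,\|\beta-\beta_0\|,
$$
uniformly in $j$ and in $\|\beta-\beta_0\|\le2(\log m)^{-2}$.

Let $\bar\psi:=(nm)^{-1}\sum_{i,t}\psi_{it}$. Apply Lemma A.1 to each coordinate, using the function $B$ that belongs to $g(\cdot,\beta_0)$ and $\theta^\circ=\bar\psi+H(\beta-\beta_0)$. With (A.3), this gives
$$
\tilde\theta(\beta)=\bar\psi+H(\beta-\beta_0)+o_P((nm)^{-1/2})+o_P(1)\,\|\beta-\beta_0\|,
$$
uniformly on the same set.

With probability tending to one, that set contains the ball around $\check\beta$, and the ball contains $\beta_0-H^{-1}\bar\psi$. At this point $\tilde\theta$ is $o_P((nm)^{-1/2})$, so the same is true at $\tilde\beta$. Evaluating the last display at $\tilde\beta$ gives the result. ∎

### Proof of Corollary 2

Assumption 2 was verified in Section 3. We check the conditions of Corollary 1.

For $s=(s_{xy})\in[0,1]^d$, let $s_{+y}:=\sum_xs_{xy}$. If $s_{+0}$ and $s_{+1}$ are both positive, let $\alpha$ be the unique root of $\sum_{x,y}s_{xy}(y-\varLambda_x)=0$, where $\varLambda_x:=\varLambda(\alpha+x'\beta)$. The profile score is
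$$
g(s,\beta):=\sum_{x,y}s_{xy}\,x\,(y-\varLambda_x).
$$
Otherwise put $g(s,\beta):=0$. Extend $g$ to $\mathbb R^d$ by projecting $s$ onto the cube. For fixed $\beta$, $e^\alpha$ solves a rational equation, so $g(\cdot,\beta)$ is semialgebraic.

The equation for $\alpha$ implies $\sum s_{xy}|y-\varLambda_x|\le2\min\{s_{+0},s_{+1}\}$. So $g$ is bounded and continuous in $s$. Let $\tilde x$ be the mean of $x$ with weights proportional to $s_{xy}\varLambda_x'$. Implicit differentiation gives
$$
\frac{\partial g}{\partial s_{xy}}=(x-\tilde x)(y-\varLambda_x),\qquad
\partial_\beta g=-\sum_{x,y}s_{xy}\varLambda_x'(x-\tilde x)(x-\tilde x)' .
$$
The first expression is bounded, so $g$ is Lipschitz in $s$. The second is bounded. Its derivatives in $\beta$ are sums of $s_{xy}\varLambda_x''$ times three coordinates of $x-\tilde x$, and are bounded too. Since $\mu_i$ is almost surely interior to the cube, we obtain Conditions (b) and (c) with $H=-\mathcal I$, as well as Assumption 4(i).

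At $(\mu_i,\beta_0)$ the root is $\alpha_i$. Hence $g(\mu_i,\beta_0)=0$ and $\psi_{it}=(x_{it}-\tilde x_i)(y_{it}-\varLambda_{it})$. These are bounded martingale differences with variance $\mathcal I$.

Let $\tilde w_{iq}$ be obtained from $\bar w_{iq}$ by replacing each indicator of $y_{it}$ by its conditional probability. At $(\tilde w_{iq},\beta_0)$ the root is again $\alpha_i$, so $g(\tilde w_{iq},\beta_0)=0$. Therefore
$$
\|g(\bar w_{iq},\beta_0)\|\le C\,\|\bar w_{iq}-\tilde w_{iq}\|.
$$
The difference on the right is an average of bounded martingale differences. Burkholder's inequality gives both bounds in Assumption 4(iii). Assumption 4(ii) holds because the chain is finite and irreducible. This proves Condition (a).

Finally, the profile log-likelihood is concave, with gradient proportional to $n^{-1}\sum_ig(\bar w_{im},\beta)$. At $\beta_0$ this average is $O_P(m^{-1/2})$. Its derivative is Lipschitz in $\beta$ and converges in probability to $-\mathcal I$ at $\beta_0$. Hence $\check\beta-\beta_0=O_P(m^{-1/2})$, which is Condition (d). Corollary 1 and Lyapunov's theorem complete the proof. ∎

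### Proof of Theorem 4

*Part (i).* By the symmetry of $\chi$,
$$
\sum_{s\le q}\chi(|t-s|/q)=\sum_{\tau=1}^{t-1}\chi(\tau/q)+\sum_{\tau=t}^{q-1}\chi(\tau/q)
$$
for each $t\le q$. So $W(q)$ is symmetric with unit row sums. It follows that
$$
M_{ij}-H_{ij}\beta=L_i-U_{ij},\qquad L_i:=\frac1m\sum_tz_{it}\varepsilon_{it},\qquad U_{ij}:=\frac1m\sum_{t,s}W_{ts}(h_j)z_{it}\varepsilon_{is}.
$$
Also, $\mathbb E(U_{ij})=\varGamma_\varepsilon(h_j)$ and $H_j:=\mathbb E(H_{ij})=\varSigma-\varGamma_z(h_j)$.

We have $W_{ts}(q)\le C/q$. Apply Assumption 1(iii) within each block and Minkowski's inequality across blocks. This gives
$$
\|\varGamma_\varepsilon(h_j)\|\le\|U_{ij}\|_2\le Ch_j^{-2}h_j^{(3-\eta)/2}=Ch_j^{-(1+\eta)/2}. \tag{A.5}
$$

Define $B(q):=-(\varSigma-\varGamma_z(q))^{-1}\varGamma_\varepsilon(q)$ for large $q$. As $\varGamma(q)=O(q^{-\eta})$, finitely many terms of the Neumann series approximate the inverse to within $O(q^{-K})$. So $B$ tends to zero and has an expansion of order $K$.

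With bars denoting averages over $i$,
$$
\hat\beta_j-\beta-\varSigma^{-1}\bar L-B(h_j)
=(\bar H_j^{-1}-\varSigma^{-1})\bar L-\bar H_j^{-1}\big(\bar U_j-\varGamma_\varepsilon(h_j)\big)-(\bar H_j^{-1}-H_j^{-1})\varGamma_\varepsilon(h_j).
$$
Here $\bar L=O_P((nm)^{-1/2})$. The $H_{ij}$ have bounded second moments, so $\max_j\|\bar H_j-H_j\|=O_P(\sqrt{r/n})$. By (A.5),
$$
\max_j\|\bar U_j-\varGamma_\varepsilon(h_j)\|=O_P\big(\sqrt{r/n}\;h_{2r}^{-(1+\eta)/2}\big).
$$
Since $h_{2r}\ge m/(4(\log m)^2)$ and $n\ge m^{1/A}$, each of the three terms is $O_P((nm)^{-1/2}m^{-\eta})$ for some $\eta>0$, uniformly in $j$. Lemma A.1 with $\theta^\circ=\beta+\varSigma^{-1}\bar L$ gives the stated representation.

Under the additional rate condition, normality follows from Assumption 1(ii) and Lyapunov's theorem. For the variance estimator, write
$$
\sqrt m\,S_i=\sqrt m\,L_i-\sqrt m\,U_{i0}-\sqrt m\,H_{i0}(\tilde\beta-\beta).
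$$
The cross-sectional mean squares of the last two terms are $O_P(m^{-\eta})$ and $O_P(1/n)$. The sample second moment of the first converges to $\varOmega$ by Chebyshev's inequality. As $\bar H_0\overset P\to\varSigma$, we have $\hat\varUpsilon\overset P\to\varUpsilon$.

*Part (ii).* Fix an entry of $\varGamma$. Let $V(\lambda)$ be twice the integral over $(0,\lambda)$ of the real part of the corresponding entry of the spectral density. The entry of $\varGamma(q)$ is
$$
\int_0^\pi\frac{\sum_\tau2(1-\tau/q)\chi(\tau/q)\cos(\tau\lambda)}{\sum_\tau\chi(\tau/q)}\,dV(\lambda).
$$
By Poisson summation, the ratio equals $F(q\lambda)+O(q^{-\infty})$ uniformly on $[0,\pi]$, where
$$
F(t):=\int2(1-x)\chi(x)\cos(tx)\,dx\Big/\int\chi(x)\,dx
$$
is a Schwartz function. After integration by parts, the entry becomes
$$
-\int_0^{q\pi}F'(t)\,V(t/q)\,dt+O(q^{-\infty}).
$$

The function $V$ is tame by Fact A, bounded, and tends to zero at the origin. Apply Fact B to $V(1/h)$. For every $K$, it shows that on $(0,\pi]$ the function $V(\lambda)$ is a finite linear combination of terms $\lambda^\kappa(\log\lambda)^l$ with $\kappa>0$, plus a remainder that is $O(\lambda^K)$.

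The remainder contributes $O(q^{-K})$. In each other term, extending the integral to $(0,\infty)$ costs $O(q^{-\infty})$ and yields $q^{-\kappa}$ times a polynomial in $\log q$. So $\varGamma$ tends to zero and has a complete expansion. Part (i) with $K>(A+1)/2$ gives the last claim. ∎

### Proof of Theorem 5

Choose $\delta$ with $\max\{0,1-K\}<\delta<1/2$. Let $f(\lambda)$ be proportional to $|2\sin(\lambda/2)|^{-\delta}$ and integrate to one on $[-\pi,\pi]$. This is the spectral density of fractional noise. It is tame, and its autocovariances are $O(|\tau|^{\delta-1})$.

Let $\ell(x):=\min\{1,(2-|x|)_+\}$ and $V_N(\lambda):=(2\pi)^{-1}\sum_\tau\ell(\tau/N)e^{\mathrm i\tau\lambda}$. This is twice the Fejér kernel of order $2N$ minus that of order $N$. Hence, on $[-\pi,\pi]$,
$$
|V_N(\lambda)|\le C\min\{N,(N\lambda^2)^{-1}\}\le CN^{1-\delta}|\lambda|^{-\delta}.
$$
For a sequence of signs $\sigma=(\sigma_1,\sigma_2,\dots)$, put
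$$
f_\sigma:=c_0\sum_{k\ge1}\sigma_k2^{-kK}V_{2^k}.
$$
As $K>1-\delta$, we can fix $c_0>0$ so that $|f_\sigma|\le f/2$ for all $\sigma$.

Let $(z_{it},u_{it})$ be a centered stationary Gaussian process with both spectra equal to $f$ and with cross-spectrum $f_\sigma$. Its cross-covariance is
$$
\gamma_\sigma(\tau)=c_0\sum_k\sigma_k2^{-kK}\ell(\tau/2^k)=O(|\tau|^{-K}).
$$
Set $\beta_\sigma:=\gamma_\sigma(0)\in[-1/2,1/2]$ and $\varepsilon_{it}:=u_{it}-\beta_\sigma z_{it}$. Then $\mathbb E(z_{it}\varepsilon_{it})=0$.

Independently, draw $(\mu_i,\mu_i^y)$ as centered normal with unit variances and covariance $-\beta_\sigma$. Let $x_{it}:=\mu_i+z_{it}$ and $y_{it}:=\mu_i^y+u_{it}$. This is the model of Section 2 with slope $\beta_\sigma$ and $\alpha_i=\mu_i^y-\beta_\sigma\mu_i$.

We check the conditions in the theorem. All covariances of $(z_{it},\varepsilon_{it})$ are $O(|\tau|^{\delta-1})$, and so are square summable. The variance in Assumption 1(ii) therefore converges. Its limit is positive because the cross-spectrum is real and the spectrum of $\varepsilon_{it}$ is at least $f/2$. Fourth moments of centered Gaussian quadratic forms are bounded by a constant times their squared variance. By Isserlis' formula, the sum in Assumption 1(iii) is $O(m^{2+2\delta})$, with $2+2\delta<3$.

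The function $\varGamma_z$ tends to zero and has a complete expansion, by the proof of Theorem 4(ii). Because $W_{ts}(q)$ vanishes for $|t-s|<q/4$, we have $\varGamma_\varepsilon(q)=-\beta_\sigma\varGamma_z(q)+O(q^{-K})$. So every $\sigma$ gives an admissible design.

The data are centered Gaussian, and their law depends on $\sigma$ only through
$$
\operatorname{cov}(x_{it},y_{is})=c_0\sum_k\sigma_k2^{-kK}\big(\ell((t-s)/2^k)-1\big).
$$
For $k=\lceil\log_2m\rceil$, the $k$th term is zero for all $t,s\le m$. Changing the sign of $\sigma_k$ thus leaves the law of the data unchanged, for every $n$. It changes $\beta_\sigma$ by more than $2c_0(2m)^{-K}$.

Put $c:=c_02^{-K}$. For two designs that differ only in $\sigma_k$, the probabilities $\mathbb P_\sigma(|\check\beta-\beta_\sigma|>cm^{-K})$ sum to at least one. If the signs are independent and uniform, the average of this probability is therefore at least $1/2$ for every $m\ge2$. By the reverse Fatou lemma, the average of its limit superior is also at least $1/2$. Some $\sigma$ then has the stated property. ∎
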